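# Stochastic Data-driven Predictive Control of Pre-stabilized Linear Systems with Coloured Disturbances of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teutsch and Leibold recently stated closed-loop guarantees for data-driven predictive control of ARX systems with independent sub-Gaussian disturbances, and left correlated disturbances open. We prove recursive feasibility and closed-loop satisfaction of joint chance constraints for pre-stabilized linear systems of unknown order. The stationary disturbance may be coloured and heavy-tailed, and its distribution is unknown. We require known bounds on its variance and on the decay of plant and noise memory, and a sufficiently long experiment with exogenous excitation. The guarantees hold with prescribed confidence over the data.

With $T$ samples and disturbance forecasts of bounded gain, the tightening exceeds that of an oracle by $O(\ln T/\sqrt T)$, at a risk level reduced by $O(\sqrt{\ln T/T})$. For unknown order, no method can certify the safe inputs at a faster rate. If the noise has a stably invertible innovation representation, the chance constraints also hold conditionally on the whole past at every reset where the past noise obeys a user-chosen bound.

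## 1. Introduction

Data-driven predictive control (DPC) computes predictions from recorded trajectories. When the plant is disturbed, the record is noisy as well. A closed-loop guarantee must then cover both the error in the predictor and the disturbances still to come.

For known models, indirect feedback gives closed-loop chance constraint satisfaction under correlated disturbances [2]. Its tightening can be computed from disturbance samples [3] or from sub-Gaussian bounds [4]. Resetting the prediction to the measurement whenever this is feasible [5, 6] is harder to analyze. The guarantees in [7, 8] for such resets require symmetric unimodal noise.

For unknown models, Bujarbaruah et al. [9] treat finite impulse responses with bounded noise. Balim et al. [10] allow Gaussian process and measurement noise, but assume that an asymptotic confidence region contains the parameters. Urkmez and Heshmati-Alamdari [11] give finite-sample cost and constraint bounds for a distributionally robust subspace formulation.

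The closest work is that of Teutsch and Leibold [1]. Their Theorem 1 states recursive feasibility and conditional chance constraint satisfaction for an autoregressive plant with exogenous input (ARX). It assumes a known order, a known parameter polytope, and independent and identically distributed (iid) sub-Gaussian disturbances with a known variance proxy. Their Section 5 leaves moving-average disturbances open. Such disturbances already arise from measurement noise.

This paper settles the correlated case for pre-stabilized plants with geometrically fading memory and exogenous excitation. It makes three contributions.

1. Theorem 1 gives finite-sample recursive feasibility and closed-loop joint chance constraints under arbitrary feasible resets. It needs no model order, parameter polytope, whiteness or sub-Gaussian tails.
2. Under an invertibility assumption, satisfied by the plants of [1] and by minimum-phase moving-average noise, the guarantee also holds conditionally at resets with bounded past noise.
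3. The tightening approaches an exact quantile, whereas that of [1] retains the slack of a concentration inequality for every data length. Theorem 2 shows that the rate is optimal for certifying safe inputs when the order is unknown.

We know of no earlier finite-sample proof of these closed-loop properties for an unknown plant with unbounded coloured noise of unknown distribution.

Several tools are borrowed. Regression on the external excitation is classical in closed-loop identification [12], and finite-sample analyses of truncated impulse responses appear in [13]. Calibrating a weighted maximum of prediction errors is used in conformal prediction [14]. Keeping the best bound obtained so far is the running intersection of confidence sequences [15].

*Organization:* Section 2 states the assumptions. Section 3 develops the controller and the main theorem. Section 4 evaluates the method analytically, and Sections 5 and 6 discuss the results and conclude. Proofs are in the appendices.

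*Notation:* We write $\mathbb N_a^b=\{a,\dots,b\}$, $\mathrm{col}(\cdot)$ for stacking, $[G]_i$ for a row or entry, and $\mathbf 1$ for the vector of ones. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Vector inequalities and minima are entrywise.

## 2. Problem Setup

The plant considered in [1] is
$$y_k=\Phi\xi_k+\Psi u_k+d_k,\tag{1}$$
where $\xi_k$ stacks the last $T_{\rm p}$ inputs and outputs. The input is $u_k=K\xi_k+v_k\in\mathbb R^{n_u}$, with a stabilizing gain $K$. We keep this feedback, but use only the response of $s_k=\mathrm{col}(u_k,y_k)\in\mathbb R^{n_s}$ to the correction input $v_k$. At all times, $v_k$ lies in a compact polytope $\mathbb V\ni0$ on which $\|v\|\le\bar v$.

**Assumption 1.** For known $c\ge1$ and $\gamma\in(0,1)$,
$$s_k=\bar s_k+n_k,\qquad \bar s_k=\sum_{m\ge0}H_mv_{k-m},\qquad\|H_m\|\le c\gamma^m.\tag{2}$$
The matrices $H_m$ are unknown. The noise response $n$ is not affected by $v$. □

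**Assumption 2.** The noise $n_k$ has mean zero and is a time-invariant function of $(w_k,w_{k-1},\dots)$, where the $w_k$ are iid. Let
$$n_k^{[m]}=\mathrm E[n_k\mid w_{k-m+1},\dots,w_k],\qquad n_k^{[0]}=0.$$
For a known $\nu\in(0,c]$,
$$\mathrm E\|n_k-n_k^{[m]}\|^2\le\nu^2\gamma^{2m}\qquad\text{for all }m\ge0.\tag{3}$$
The function and the law of $w_k$ are unknown. □

**Remark 1.** Suppose $n_k=\sum_mN_mw_{k-m}$, with centred $w_k$ and $\|N_m\|\le c'\gamma^m$. Then (3) holds with $\nu^2=c'^2\mathrm E\|w_0\|^2/(1-\gamma^2)$. For suitable constants, this covers every internally stabilized finite-dimensional plant with iid, centred, finite-variance process and measurement noise. It also covers (1) with $d_k=\sum_i\Upsilon_iw_{k-i}$, the moving-average case left open in [1], whether or not the moving average is invertible. For white $d_k$, the constants follow from [1, Asm. 2 and 4]. □

Given $G\in\mathbb R^{r\times n_s}$ with rows of unit norm, $g\in\mathbb R^r$ and $\varepsilon\in(0,1)$, the goal is
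$$\Pr[Gs_t\le g]\ge1-\varepsilon\qquad\text{for all }t\ge0.\tag{4}$$
Individual constraints with separate risks are handled by treating each row separately and dividing the confidence parameter below by $r$.

Fix a data length $T$, a confidence parameter $\delta\in(0,1)$ and a constant $\bar W\ge0$. The constant $\bar W$ is needed only for the conditional guarantee. Let $L$ be the smallest positive integer with
$$2c^2(1+\bar W)\gamma^{L/2}\le(1-\gamma)T^{-2}.\tag{5}$$
Thus $L=O(\ln T)$. Define
$$M=\Big\lfloor\frac{T-2L+1}{3L}\Big\rfloor,\qquad\zeta=\sqrt{\frac{\ln(8/\delta)}{2M}},\qquad\varepsilon_T=\varepsilon-2\zeta-\frac4T,$$
and let $\varphi_k=\mathrm{col}(v_k,\dots,v_{k-L+1})$.

**Assumption 3.** Data $(s_j^{\rm d},\varphi_j^{\rm d})_{j=1}^T$ from (2) are available, and the following hold.

- (a) The data noise is an independent copy of the noise acting during control.
- (b) The excitation $v^{\rm d}$ is deterministic, and $V=\sum_j\varphi_j^{\rm d}\varphi_j^{{\rm d}\top}$ satisfies $\lambda:=\lambda_{\min}(V)/T>0$.
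- (c) $T$ is large enough that $M\ge1$, $\varepsilon_T>0$ and $T^5\ge4/\delta$. □

Random excitation that is independent of the noise is covered by conditioning. For independent random signs, $\mathrm E\|V/T-I\|_F^2\le(Ln_u)^2/T$, so $\lambda\ge1/2$ with probability tending to one.

The next assumption is used only for the conditional guarantee and for learning forecasts.

**Assumption 4.** There are $p\in\mathbb N\cup\{\infty\}$ and unknown matrices $P_{a,m}$, zero for $m>p$, such that for all $t$ and all $a\ge0$,
$$n_t=n_t^{[a+1]}+\sum_{m\ge1}P_{a,m}n_{t-a-m},\qquad\|P_{a,m}\|\le c\gamma^{a+m}.\tag{6}$$
□

**Remark 2.** Consider a stabilized plant in innovation form, meaning that $w_k$ is the one-step output prediction error, and suppose its predictor is stable. For $v=0$, the closed-loop state satisfies
$$\chi_{k+1}=A\chi_k+Ew_k=A_{\rm o}\chi_k+E_{\rm o}n_k,\qquad n_k=C\chi_k+Dw_k,$$
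with $A$ and $A_{\rm o}$ Schur. Then (6) holds with $P_{a,m}=CA^aA_{\rm o}^{m-1}E_{\rm o}$, for suitable $c,\gamma$. This includes minimum-phase moving-average noise and stable steady-state Kalman models with Gaussian noise. For (1) with white $d_k$, take $\chi=\xi$. Then $A_{\rm o}$ is a nilpotent shift and $p=T_{\rm p}$. □

## 3. Method

The controller cannot influence the noise response $n$. We therefore recover $n$ with an error bound that holds for every admissible input, and calibrate upper bounds on $Gn_t$ from the recovered data. The event that one of these bounds fails is then controlled without reference to the controller's decisions.

### 3.1. Disturbance Estimates

We regress on correction inputs only, which avoids the bias caused by past outputs:
$$\hat H=\Big(\sum_{j=1}^Ts_j^{\rm d}\varphi_j^{{\rm d}\top}\Big)V^{-1},\qquad\hat n_k=s_k-\hat H\varphi_k.\tag{7}$$

**Lemma 1.** Let Asm. 1–3 hold, and define
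$$b=\frac{2\nu\bar vL\sqrt{n_u}}{\sqrt{\delta(1-\gamma)\lambda T}}+\Big(1+\bar v\sqrt{L/\lambda}\Big)\frac{c\bar v\gamma^L}{1-\gamma}.$$
With probability at least $1-\delta/2$, simultaneously for all input sequences in $\mathbb V$ and all $k$,
$$\|\hat n_k-n_k\|=\|\bar s_k-\hat H\varphi_k\|\le b.\tag{8}$$
□

*Proof.* See Appendix A. ∎

In particular, (8) applies both to the recorded inputs and to the closed-loop inputs.

### 3.2. Causal Predictors

Let $x_j=\mathrm{col}(n_{j-1},\dots,n_{j-L})$, and build $\hat x_j$ from $\hat n$ in the same way. A *forecast of age* $a\in\mathbb N_0^L$ for $n_t$ is $F_a\hat x_{t-a}$. It is available at time $t-a$. We attach to it an allowance $\|\Omega_a\hat x_{t-a}\|$ for errors in $F_a$.

We set $F_L=0$ and $\Omega_L=0$, so that age $L$ needs no measurement. Let $\bar F$ be a gain bound, meaning that
$$\|F_ax\|+\|\Omega_ax\|\le\bar F\max_m\|x^{(m)}\|$$
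for all $a$ and all $x=\mathrm{col}(x^{(1)},\dots,x^{(L)})$.

The matrices $F_a,\Omega_a$ must be chosen independently of the data of Asm. 3 and of the noise during control. For (4) they are otherwise arbitrary, and $\Omega_a=0$ is allowed. The conditional guarantee additionally requires
$$\|(F_a-P_a)x\|\le\|\Omega_ax\|\qquad\text{for all }x\text{ and }a<L,\tag{9}$$
where $P_a=[P_{a,1}\ \cdots\ P_{a,L}]$.

Put $\bar P=c/(1-\gamma)$. Since $\|P_a\|\le\bar P$, the choice $F_a=0$, $\Omega_a=\bar PI$ satisfies (9). Better matrices can be learned from a second, independent experiment. Compute its residuals $\hat n$ by (7). With averages over $J=\mathbb N_{L+1}^{T-L+1}$, let
$$\hat\Sigma=\frac1{|J|}\sum_{j\in J}\hat x_j\hat x_j^\top,\qquad\hat C_a=\frac1{|J|}\sum_{j\in J}\hat n_{j+a}\hat x_j^\top,$$
$$\mu=\frac{2L}\delta\Big[\frac{2\nu^2L}{\sqrt T}+\sqrt L(\nu+b)\Big((2+\bar P)b+\frac1T\Big)\Big].$$
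For $a<L$, set
$$F_a=\hat C_a(\hat\Sigma+\mu I)^{-1},\qquad\Omega_a=\Omega:=(1+\bar P)\mu(\hat\Sigma+\mu I)^{-1}.\tag{10}$$

**Proposition 1.** Let Asm. 1, 2 and 4 hold, and let the second experiment satisfy Asm. 3. On an event $\mathcal E'$ of probability at least $1-\delta$, the matrices (10) satisfy (9), with $\bar F=(3\bar P+2)\sqrt L$. If $T\to\infty$ with $\lambda$ bounded below and the other constants fixed, then for the noise during control
$$1_{\mathcal E'}\max_{a<L}\|\Omega x_{t-a}\|\to0\quad\text{in probability.}$$
□

*Proof.* See Appendix B. ∎

### 3.3. Prediction Error Analysis & Constraint Tightening

Along with the forecasts, fix weights $\sigma_a\in[1/\kappa,1]^r$, where $\kappa\ge1$. They distribute the tightening over rows and ages. Define the score
$$S_t(n)=\max_{a\in\mathbb N_0^L}\ \max_{i\in\mathbb N_1^r}\frac{[G]_i(n_t-F_ax_{t-a})+\|\Omega_ax_{t-a}\|}{[\sigma_a]_i}.$$
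With $\Lambda=\kappa(1+\bar F)$, it satisfies
$$|S_t(n)-S_t(n')|\le\Lambda\max_{t-2L<j\le t}\|n_j-n_j'\|.\tag{11}$$

An *oracle* that uses the same forecasts and weights, but knows the plant and the noise law, can compute
$$\beta^*(\varepsilon)=\min\{z:\Pr[S_t(n)>z]\le\varepsilon\},$$
$$\eta^*_{t,a}(\varepsilon)=GF_ax_{t-a}+\|\Omega_ax_{t-a}\|\mathbf 1+\beta^*(\varepsilon)\sigma_a.$$
For $\Omega_a=0$, the number $\beta^*(\varepsilon)$ is the smallest multiplier for which all the bounds $Gn_t\le\eta^*_{t,a}$ hold together with probability at least $1-\varepsilon$. No union bound or tail inequality enters it.

We estimate this multiplier from the $N=3LM$ scores $S_t(\hat n^{\rm d})$, $t\in\mathbb N_{2L}^{2L+N-1}$. Let $\alpha=\varepsilon-\zeta-3/T$, and let $\hat\beta$ be the smallest number exceeded by at most $\alpha N$ of these scores. Set
$$\beta=\hat\beta+\Lambda(b+4/T).\tag{12}$$

**Lemma 2.** Let Asm. 1–3 hold. There is an event $\mathcal E$ of probability at least $1-\delta$, determined by the data, on which (8) holds and
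$$\beta^*(\varepsilon-2/T)+2\Lambda/T\le\beta\le\beta^*(\varepsilon_T)+\Lambda(2b+6/T).\tag{13}$$
□

*Proof.* See Appendix C. ∎

The margin of age $a$ for time $t$ is
$$\eta_{t,a}=GF_a\hat x_{t-a}+\big(\|\Omega_a\hat x_{t-a}\|+(1+\bar F)b\big)\mathbf 1+\beta\sigma_a.\tag{14}$$
The resulting constraints lie between two constraints of the oracle.

**Lemma 3.** On $\mathcal E$, for all input sequences in $\mathbb V$, all $t$ and all $a\in\mathbb N_0^L$,
$$G\bar s_t+\eta^*_{t,a}(\varepsilon)\ \le\ G\hat H\varphi_t+\eta_{t,a}\ \le\ G\bar s_t+\eta^*_{t,a}(\varepsilon_T)+\Lambda(4b+6/T)\mathbf 1.\tag{15}$$
□

*Proof.* See Appendix D. ∎

### 3.4. Proposed Stochastic DPC Scheme

At time $k$, the newest available margin for $t\ge k$ is $\eta_{t|k}:=\eta_{t,\min\{t-k,L\}}$. The controller stores margins $m_{t|k}$, initialized by $m_{t|-1}=\eta_{t,L}$. For a horizon $T_{\rm f}\ge1$, its optimal control problem (OCP) is
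$$\begin{aligned}\min_{v_{0|k},\dots,v_{T_{\rm f}-1|k}\in\mathbb V}\quad&\sum_{l=0}^{T_{\rm f}+L-1}\big\|\hat H\varphi_{l|k}+F_{\min\{l,L\}}\hat x_k\big\|_Q^2\\ \text{s.t.}\quad&G\hat H\varphi_{l|k}\le g-m_{k+l|k}\qquad\text{for all }l\ge0.\end{aligned}\tag{16}$$
Here $Q\succ0$ is a cost weight and $\varphi_{l|k}=\mathrm{col}(v_{l|k},\dots,v_{l-L+1|k})$. We put $v_{l|k}=v_{k+l}$ for $l<0$ and $v_{l|k}=0$ for $l\ge T_{\rm f}$.

All constraints with $l\ge T_{\rm f}+L-1$ coincide, so (16) is a finite quadratic program. The constraints beyond the horizon take the place of a terminal set. The inputs and outputs needed to form $\hat x_0$ are assumed to have been recorded.

**Algorithm 1.**

*Offline phase:* Fix $F_a,\Omega_a,\sigma_a$. Compute $\hat H$, $b$ and $\beta$.

*Online phase,* for $k\ge0$:

1. Compute $\hat x_k$ and $\eta_{\cdot|k}$.
2. Choose one of two updates.
   - *Reset:* set $m_{\cdot|k}=\eta_{\cdot|k}$. This is permitted only if (16) is then feasible.
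   - *Retain:* choose any margins with $\min\{m_{t|k-1},\eta_{t|k}\}\le m_{t|k}\le m_{t|k-1}$ for all $t\ge k$.
3. Solve (16) and apply $u_k=K\xi_k+v_{0|k}^*$.

Resetting whenever permitted, and otherwise keeping the old margins, corresponds to the initialization rule of [1]. Always taking the minimum needs no feasibility test, and its feasible set contains those of both alternatives.

Let $\mathcal D$ denote all offline data, and let $\mathcal F_k$ be generated by $\mathcal D$ and $(w_j)_{j<k}$. Decisions at time $k$ are $\mathcal F_k$-measurable. Let $\mathcal I$ be the event that (16) is feasible at $k=0$. Under Asm. 4, the size of the past noise is
$$W_\tau=\sum_{m=1}^p\gamma^{m/2}\|n_{\tau-m}\|.$$

**Theorem 1.** Let Asm. 1–3 hold. With probability at least $1-\delta$ over the data, Algorithm 1 has the following properties for every way of carrying out Step 2.

- **(a) Recursive feasibility.** On $\mathcal I$, OCP (16) is feasible for all $k\ge0$.
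- **(b) Closed-loop chance constraints.** For every $t\ge0$,
$$\Pr[\mathcal I\cap\{Gs_t\not\le g\}\mid\mathcal D]\le\varepsilon.$$
Almost surely on $\mathcal I$, the upper long-run frequency of violations is at most $\varepsilon$.
- **(c) Conditional chance constraints.** Suppose also that Asm. 4 and (9) hold. For all $0\le\tau\le t$,
$$\Pr[Gs_t\not\le g\mid\mathcal F_\tau]\le\varepsilon$$
almost surely on the event that $\mathcal I$ holds, a reset occurs at $\tau$, and $W_\tau\le\bar W$. Later resets are unrestricted.
- **(d) Excess tightening.** The bounds (15) hold. Let $T\to\infty$ with $\Lambda$ bounded, $\lambda$ bounded below and the other constants fixed. Then the excess in (15) is $O(\ln T/\sqrt T)$, and $\varepsilon-\varepsilon_T=O(\sqrt{\ln T/T})$. □

*Proof.* See Appendix E. ∎

If the past correction inputs are zero and $\eta_{t,L}\le g$, then $\mathcal I$ is certain, and (b) is (4) given the data.

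With the learned forecasts (10), parts (a)–(c) and (15) hold with confidence $1-2\delta$. Then $\Lambda=O(\sqrt{\ln T})$ for fixed $\kappa$, so the excess in (15) still vanishes. By (9), the score differs from the score with $F_a=P_a$ and no allowance by at most $2\kappa\max_{a<L}\|\Omega x_{t-a}\|$. On $\mathcal E'$, this difference tends to zero in probability by Proposition 1.

**Remark 3.** For (1) with white $d_k$, part (c) also holds from any deterministic initial state; see Appendix E. In [1], a reset requires the last $T_{\rm p}$ inputs and outputs to lie in compact constraint sets. If $\|s\|\le s_{\max}$ on these sets, then
$$W_\tau\le T_{\rm p}\big(s_{\max}+c\bar v/(1-\gamma)\big).$$
Taking this number as $\bar W$ makes (c) apply at every such reset. □

## 4. Evaluation

The evaluation is analytical, and no simulations are reported.

First, a larger variance proxy alone cannot extend the analysis of [1] to coloured noise. Take $y_k=u_{k-1}+w_k-w_{k-1}$ with standard normal $w_k$, $K=0$, $T_{\rm p}=1$, and independent random signs as inputs. The regressors $u_{k-1},y_{k-1},u_k$ are uncorrelated, $\mathrm E\,y_{k-1}^2=3$, and $\mathrm E\,y_ky_{k-1}=-1$. The least-squares predictor of [1] therefore converges to $u_{k-1}-y_{k-1}/3$. Its error $y_{k-1}/3$ relative to the true ARX model persists. The bound in [1, Lem. 1], however, tends to zero for every fixed proxy.

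Second, calibration removes a gap that is present even for white Gaussian noise. Take one constraint, $\varepsilon=0.1$, $F_a=0$, $\Omega_a=0$ and $\sigma_a=1$. On $\mathcal E$, our margin tends to $1.28$ standard deviations of $Gn_t$. The stationary margin of [1] is at least $\sqrt{2\ln20}\approx2.45$ standard deviations for every $T$.

Finally, we show that the rate in Theorem 1(d) is optimal, including its logarithm. Let $K=0$, $\mathbb V=[-1,1]^{n_u}$, and
$$\ell=\Big\lfloor\frac{\ln T}{2\ln(1/\gamma)}\Big\rfloor,\qquad\Delta=\frac1{4\sqrt T}.$$
For $\theta=(\theta_1,\dots,\theta_\ell)\in\{-1,1\}^{n_u\ell}$, consider
$$y_k=[u_k]_1+\Delta\sum_{m=1}^\ell\theta_m^\top u_{k-m}+w_k,\qquad w_k\sim\mathcal N(0,1).\tag{17}$$
Since $\gamma^\ell\ge T^{-1/2}$, these plants satisfy Asm. 1, 2 and 4 with $c=2\sqrt{n_u}$ and $\nu=1$.

The constraint is $y_k\le1+z_\varepsilon$, where $z_\varepsilon$ is the standard normal $(1-\varepsilon)$-quantile. Let $\mathcal A_\theta(\rho)$ be the set of input sequences in $\mathbb V$, zero before time $0$, whose noise-free output never exceeds $1-\rho$. Thus $\mathcal A_\theta(0)$ consists of exactly those sequences that satisfy (4).

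**Theorem 2.** Suppose $\ell\ge1$ and $n_u\ell\Delta\le1/2$. Consider any procedure that observes $T$ outputs of (17), using possibly adaptive inputs in $\mathbb V$, and returns a set $\hat{\mathcal A}$. If
$$\Pr\nolimits_\theta\big[\mathcal A_\theta(\rho)\subseteq\hat{\mathcal A}\subseteq\mathcal A_\theta(0)\big]\ge3/4\qquad\text{for every }\theta,$$
then
$$\rho\ge\frac{n_u\ell}{64\sqrt T}.$$
□

*Proof.* See Appendix F. ∎

For the matching upper bound, use random signs as excitation, $\delta=1/8$, $F_a=0$, $\Omega_a=0$ and $\sigma_a=1$. Let $\hat{\mathcal A}$ consist of the sequences satisfying our tightened constraint at all times. For large $T$, Lemma 3 gives the required inclusions and probability with
$$\rho=z_{\varepsilon_T}-z_\varepsilon+4b+6/T=O(n_u\ln T/\sqrt T),$$
where $b$ is evaluated at $\lambda=1/2$. For fixed $\gamma$ and $\varepsilon$, the optimal order as $T\to\infty$ is therefore $n_u\ln T/\sqrt T$.

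## 5. Discussion

The conditioning in Theorem 1(c) differs from the wording of [1, Thm. 1], which uses the *most recent* feasible time. Knowing that a reset was the last one reveals information about later disturbances. Köhler and Zeilinger [8, Sec. IV] explain why an open-loop bound cannot be applied under that conditioning. Part (c) conditions on the information available at a reset, and remains valid through all later resets.

The proof of [1, Lem. 1] also treats the regressor matrix as fixed, although it contains past outputs. In our Lemma 1 the regressors are exogenous. Our proofs use no result of [1].

The improvement has a cost. The gain $K$ must be in place during a stationary, exogenously excited experiment, whereas [1] permits designing it afterwards. The constants are conservative, and Asm. 3(c) excludes records as short as the one in the example of [1]. Because only second moments are assumed, $b$ grows like $\delta^{-1/2}$. Averaging (b) over the data gives the risk bound $\varepsilon+\delta$.

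Theorem 2 concerns the certification of all safe inputs for plants of unknown order. It does not exclude the rate $T^{-1/2}$ for a fixed, known order. As in [1], no bound on the closed-loop cost is claimed.

## 6. Conclusion

For pre-stabilized linear plants with known decay and variance bounds, a sufficiently long, exogenously excited experiment yields recursive feasibility and closed-loop joint chance constraints under coloured noise of unknown distribution. Stably invertible noise also admits conditional guarantees at resets with bounded past noise. For forecasts of bounded gain, the tightening approaches that of an oracle at a rate that is optimal for certifying safe inputs when the order is unknown.

## References

[1] J. Teutsch, M. Leibold, Stochastic data-driven predictive control of linear systems with sub-Gaussian disturbances using causal predictors, IFAC J. Syst. Control (2026) 100399; arXiv:2609.26416.

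[2] L. Hewing, K. P. Wabersich, M. N. Zeilinger, Recursively feasible stochastic model predictive control using indirect feedback, Automatica 119 (2020) 109095.

[3] L. Hewing, M. N. Zeilinger, Scenario-based probabilistic reachable sets for recursively feasible stochastic model predictive control, IEEE Control Syst. Lett. 4 (2020) 450–455.

[4] Y. Ao et al., Stochastic model predictive control for sub-Gaussian noise, arXiv:2503.08795.

[5] M. Farina, L. Giulioni, L. Magni, R. Scattolini, A probabilistic approach to model predictive control, Proc. IEEE CDC, 2013.

[6] J. W. Knaup, P. Tsiotras, Recursively feasible stochastic model predictive control for time-varying linear systems subject to unbounded disturbances, arXiv:2410.11107.

[7] L. Hewing, M. N. Zeilinger, Stochastic model predictive control for linear systems using probabilistic reachable sets, Proc. IEEE CDC, 2018.

[8] J. Köhler, M. N. Zeilinger, Recursively feasible stochastic predictive control using an interpolating initial state constraint (extended version), arXiv:2203.01073.

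[9] M. Bujarbaruah, X. Zhang, F. Borrelli, Adaptive MPC with chance constraints for FIR systems, Proc. ACC, 2018.

[10] H. Balim, A. Carron, M. N. Zeilinger, J. Köhler, From data to predictive control: A framework for stochastic linear systems with output measurements, arXiv:2407.17277.

[11] M. Urkmez, S. Heshmati-Alamdari, Distributionally robust data-driven predictive control for stochastic LTI systems, arXiv:2605.07589.

[12] P. M. J. Van den Hof, R. J. P. Schrama, An indirect method for transfer function estimation from closed loop data, Automatica 29 (1993).

[13] S. Tu, R. Boczar, A. Packard, B. Recht, Non-asymptotic analysis of robust control from coarse-grained identification, arXiv preprint, 2017.

[14] M. Cleaveland, I. Lee, G. J. Pappas, L. Lindemann, Conformal prediction regions for time series using linear complementarity programming, Proc. AAAI, 2024.

[15] D. A. Darling, H. Robbins, Confidence sequences for mean, variance, and median, Proc. Natl. Acad. Sci. USA 58 (1967).

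[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[17] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

## Appendix A. Proof of Lemma 1

Write $\bar s_k=H^L\varphi_k+o_k$, where $H^L=[H_0\ \cdots\ H_{L-1}]$ and $\|o_k\|\le b_0:=c\bar v\gamma^L/(1-\gamma)$. The deterministic matrix $U=[\varphi_1^{\rm d}\ \cdots\ \varphi_T^{\rm d}]^\top V^{-1/2}$ has $Ln_u$ orthonormal columns, and
$$(\hat H-H^L)V^{1/2}=[n_1^{\rm d}\ \cdots\ n_T^{\rm d}]U+[o_1^{\rm d}\ \cdots\ o_T^{\rm d}]U.$$
The second term has norm at most $\sqrt Tb_0$.

The vector $n_{j+m}^{[m]}$ is centred and independent of $n_j$. Hence (3) and Cauchy–Schwarz give $|\mathrm E\,n_j^\top n_{j+m}|\le\nu^2\gamma^m$. For a unit vector $q\in\mathbb R^T$, it follows that
$$\mathrm E\Big\|\sum_jq_jn_j^{\rm d}\Big\|^2\le\nu^2\sum_{j,j'}|q_jq_{j'}|\gamma^{|j-j'|}\le\frac{2\nu^2}{1-\gamma}.$$
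Sum over the columns of $U$ and apply Markov's inequality. With probability at least $1-\delta/2$, the first term has Frobenius norm at most $2\nu\sqrt{Ln_u/(\delta(1-\gamma))}$.

Every admissible regressor satisfies $\|V^{-1/2}\varphi_k\|\le\bar v\sqrt{L/(\lambda T)}$. Multiplying the bounds and adding $\|o_k\|\le b_0$ proves (8). ∎

We record two consequences of (3) and (5) for later use. Let $\tilde n_j=n_j^{[L]}$ and $R_t=c\sum_{j\ge L}\gamma^j\|n_{t-j}\|$. Since $\nu\gamma^L\le T^{-4}$, the inequalities of Chebyshev and Minkowski give
$$\Pr[\|n_j-\tilde n_j\|>1/T]\le T^{-6},\qquad(\mathrm ER_t^2)^{1/2}\le\frac{c\nu\gamma^L}{1-\gamma}\le T^{-2}.\tag{A.1}$$

## Appendix B. Proof of Proposition 1

*Validity.* All signals in this part belong to the second experiment. Let $\mathcal E_0$ be the event of Lemma 1 for that experiment. Fix $a<L$ and put $e_j=n_{j+a}^{[a+1]}$. On $\mathcal E_0$, (6) gives
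$$\hat n_{j+a}-P_a\hat x_j=e_j+\iota_j,\qquad\|\iota_j\|\le(1+\bar P)b+R_{j+a}.$$
Therefore
$$\hat C_a-P_a\hat\Sigma=\frac1{|J|}\sum_{j\in J}\big[e_jx_j^\top+e_j(\hat x_j-x_j)^\top+\iota_j\hat x_j^\top\big].$$

The vector $e_j$ is centred and depends only on $w_j,\dots,w_{j+a}$. Thus $\mathrm E\|e_jx_j^\top\|_F^2\le L\nu^4$, and these matrices are uncorrelated at distances of at least $L$. Since $M\ge1$ implies $|J|\ge T/2$, the first average has expected norm at most $2\nu^2L/\sqrt T$.

After multiplication by $1_{\mathcal E_0}$, the second average has expected norm at most $\nu\sqrt Lb$. By Cauchy–Schwarz and (A.1), the corresponding bound for the third is $((1+\bar P)b+1/T)\sqrt L(\nu+b)$. The three bounds sum to at most $\delta\mu/(2L)$.

Markov's inequality and a union bound over $a$ now give an event $\mathcal E'\subseteq\mathcal E_0$, of probability at least $1-\delta$, on which $\|\hat C_a-P_a\hat\Sigma\|\le\mu$ for all $a<L$. On this event,
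$$\|(F_a-P_a)(\hat\Sigma+\mu I)\|=\|\hat C_a-P_a\hat\Sigma-\mu P_a\|\le(1+\bar P)\mu,$$
which proves (9). Moreover, $\|\Omega\|\le1+\bar P$ and $\|F_a\|\le1+2\bar P$, which gives the stated $\bar F$.

*Convergence.* Here $b=O(L/\sqrt T)$ and $4\nu^2L^2/\sqrt T\le\mu=O(L^{5/2}/\sqrt T)$. Choose $M$ indices in $J$ spaced $3L$ apart. At these indices, the regressors $\tilde x_j$ built from $\tilde n$ are iid. Let $\tilde V=\sum\tilde x_j\tilde x_j^\top$, summed over them.

By (A.1), outside an event of vanishing probability, all truncation errors used below are at most $1/T$. We have $\hat x\hat x^\top\succeq\frac12\tilde x\tilde x^\top-\|\hat x-\tilde x\|^2I$ and $ML\le T$. Hence, on $\mathcal E'$ and for large $T$,
$$\hat\Sigma+\mu I\succeq\frac{\tilde V}{2T}+\big(\mu-(b+1/T)^2\big)I\succeq\frac{\tilde V+I}{2T}.$$

Let $\tilde x$ be a truncated regressor from the control phase, and put $h=\tilde x^\top(\tilde V+I)^{-1}\tilde x$. Then $\|\Omega\tilde x\|^2\le2(1+\bar P)^2\mu Th$. The Sherman–Morrison formula and exchangeability of the $M+1$ regressors give
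$$\mathrm E\frac h{1+h}=\mathrm E\,\tilde x^\top(\tilde V+\tilde x\tilde x^\top+I)^{-1}\tilde x\le\frac{Ln_s}{M+1}.$$
So $h\le T^{-3/4}$ for all $L$ ages, except with probability $O(L^3T^{-1/4})$. The claim follows from $\mu T^{1/4}\to0$ and $\|\Omega(x-\tilde x)\|\le(1+\bar P)\sqrt L/T$. ∎

## Appendix C. Proof of Lemma 2

Let $\tilde S_t=S_t(\tilde n)$, and define $q(\cdot)$ from $\tilde S_t$ as $\beta^*(\cdot)$ is defined from $S_t(n)$. By (11) and (A.1), $|S_t(n)-\tilde S_t|\le\Lambda/T$ except with probability at most $1/T$. Hence, for $0<z<1-1/T$,
$$\beta^*(z+1/T)\le q(z)+\Lambda/T,\qquad q(z+1/T)\le\beta^*(z)+\Lambda/T.\tag{C.1}$$

The score $\tilde S_t$ depends only on $w_{t-3L+2},\dots,w_t$. The $N$ truncated data scores therefore split into $3L$ groups of $M$ iid variables each.

For a fixed set, the fraction of scores in that set is the average of the group fractions. Following [16, Sec. 5], Jensen's inequality and Hoeffding's lemma bound its centred moment generating function at $u$ by $e^{u^2/(8M)}$. A deviation of at least $\zeta$ in a given direction thus has probability at most $e^{-2M\zeta^2}=\delta/8$.

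Let $\tilde\beta$ be defined like $\hat\beta$, but from the truncated data scores.

- If $\tilde\beta<q(\alpha+\zeta)$, the fraction of scores in $[q(\alpha+\zeta),\infty)$ is at most $\alpha$, while its mean is at least $\alpha+\zeta$.
- If $\tilde\beta>q(\alpha-\zeta)$, the fraction in $(q(\alpha-\zeta),\infty)$ exceeds $\alpha$, while its mean is at most $\alpha-\zeta$.

Consequently, except with probability $\delta/4$,
$$q(\varepsilon-3/T)\le\tilde\beta\le q(\varepsilon_T+1/T).\tag{C.2}$$

Except with further probability $\delta/2+T^{-5}\le3\delta/4$, (8) holds and $\|n_j^{\rm d}-\tilde n_j^{\rm d}\|\le1/T$ for all $j\in\mathbb N_1^T$. Order statistics are 1-Lipschitz in the maximum norm, so (11) gives $|\hat\beta-\tilde\beta|\le\Lambda(b+1/T)$. By (12),
$$\tilde\beta+3\Lambda/T\le\beta\le\tilde\beta+\Lambda(2b+5/T).$$
Together with (C.1) and (C.2), this proves (13). Let $\mathcal E$ be the event that (8) and (13) hold. It depends only on $\hat H$ and $\beta$. ∎

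## Appendix D. Proof of Lemma 3

By (8), replacing $\hat H\varphi_t$ with $\bar s_t$ changes each entry of the middle expression in (15) by at most $b$. Replacing $\hat x_{t-a}$ with $x_{t-a}$ changes it by at most $\bar Fb$. In view of (14), each entry of
$$G\hat H\varphi_t+\eta_{t,a}-\big(G\bar s_t+GF_ax_{t-a}+\|\Omega_ax_{t-a}\|\mathbf 1+\beta\sigma_a\big)\tag{D.1}$$
lies in $[0,2(1+\bar F)b]\subseteq[0,2\Lambda b]$. Now apply (13), using $\beta^*(\varepsilon-2/T)\ge\beta^*(\varepsilon)$ and $0<\sigma_a\le\mathbf 1$. ∎

## Appendix E. Proof of Theorem 1

Fix data in $\mathcal E$. All probabilities below are conditional on $\mathcal D$.

**(a)** Suppose (16) is feasible at time $k$. A reset at $k+1$ is feasible by definition. Otherwise $m_{t|k+1}\le m_{t|k}$ for all $t\ge k+1$. The shifted inputs $v_{l|k+1}=v_{l+1|k}^*$ lie in $\mathbb V$ and give $\varphi_{l|k+1}=\varphi^*_{l+1|k}$. They therefore satisfy every constraint.

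**(b)** Induction on Step 2 gives $m_{t|t}\ge\min_{a\in\mathbb N_0^L}\eta_{t,a}$. If a reset occurs at $\tau\le t$, the minimum can be restricted to $a\le\min\{t-\tau,L\}$.

Suppose that $\mathcal I$ holds and row $i$ is violated at time $t$. The constraint $l=0$ in (16) gives $[G\hat H\varphi_t+\eta_{t,a}]_i\le[g]_i$ for some age $a$ in this range. Since (D.1) is nonnegative and $[G]_i(\bar s_t+n_t)>[g]_i$,
$$[G]_i(n_t-F_ax_{t-a})>\|\Omega_ax_{t-a}\|+\beta[\sigma_a]_i.\tag{E.1}$$
In particular, $S_t(n)>\beta$. The noise is independent of the data and $\beta\ge\beta^*(\varepsilon)$, so this event has probability at most $\varepsilon$.

The sequence $S_t(n)$ is a time-invariant function of an iid sequence, and is therefore stationary and ergodic. Birkhoff's theorem gives the frequency bound.

**(c)** Let $e_{t,a}=n_t^{[\min\{a+1,L\}]}$. We claim that
$$\|n_t-F_ax_{t-a}-e_{t,a}\|\le\|\Omega_ax_{t-a}\|+R_t\qquad\text{for }a\in\mathbb N_0^L.\tag{E.2}$$
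For $a<L$, use (6) and (9); the terms with $m>L$ are bounded by $R_t$. For $a=L$, use (6) at age $L-1$.

If $a\le t-\tau$, the terms so bounded involve only $n_j$ with $j\ge\tau-p$. For those ages, $R_t$ in (E.2) can therefore be replaced by
$$R_t^\tau=c\sum_{j\ge L,\ t-j\ge\tau-p}\gamma^j\|n_{t-j}\|.$$

Define
$$S^\circ=\max_{a\le\min\{t-\tau,L\}}\ \max_i\frac{[G]_ie_{t,a}}{[\sigma_a]_i}.$$
This variable depends only on $w_\tau,\dots,w_t$, so it is independent of the noise before $\tau$. By (E.2), $S^\circ\le S_t(n)+\kappa R_t$. Using (13), $\kappa\le\Lambda$ and (A.1), we obtain
$$\Pr[S^\circ>\beta-\kappa/T]\le\Pr[S_t(n)>\beta-2\kappa/T]+\Pr[R_t>1/T]\le\varepsilon-1/T.\tag{E.3}$$
After a reset at $\tau$, (E.1) and the refined form of (E.2) show that a violation at $t$ implies $S^\circ>\beta-\kappa R_t^\tau$.

It remains to bound $R_t^\tau$. For $k\ge\tau$, (6) at age $k-\tau$ gives $\mathrm E[\|n_k\|\mid\mathcal F_\tau]\le c(1+W_\tau)$. A term with $t-j=\tau-m$, $m\ge1$, has $j\ge\max\{L,m\}$, and so $\gamma^j\le\gamma^{L/2}\gamma^{m/2}$. When $W_\tau\le\bar W$, (5) yields
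$$\mathrm E[R_t^\tau\mid\mathcal F_\tau]\le\frac{c^2\gamma^L(1+W_\tau)}{1-\gamma}+c\gamma^{L/2}W_\tau\le T^{-2}.$$
Thus $\Pr[R_t^\tau>1/T\mid\mathcal F_\tau]\le1/T$. Adding (E.3) proves (c).

**(d)** This follows from Lemma 3, because $L=O(\ln T)$, $b=O(L/\sqrt T)$ and $\zeta=O(\sqrt{L/T})$. ∎

For Remark 3, set $v_k=0$ for $k<0$. Let $n$ be the response of (1) from $\xi_0$ with $v=0$, extended by zero before time $-T_{\rm p}$. Then (2) and (8) hold. Identity (6) holds whenever $t-a\ge0$, with $n_t^{[a+1]}$ the same function of $w$ as in the stationary case. The proof of (c) uses stationarity only in (E.3). That bound concerns $S^\circ$, whose law does not depend on $\xi_0$, so the proof applies.

## Appendix F. Proof of Theorem 2

Put $D=n_u\ell$ and suppose $\rho<D\Delta/16$. Let $\theta,\theta'$ have Hamming distance $h\ge D/8$. Define an input sequence by
$$v_{\ell-m}=(\theta_m'-\theta_m)/4\quad(m\in\mathbb N_1^\ell),\qquad v_\ell=\mathrm{col}(1,0,\dots,0),$$
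and $v_k=0$ otherwise.

At time $\ell$, the noise-free output is $1-\Delta h/2<1-\rho$ under $\theta$, and $1+\Delta h/2>1$ under $\theta'$. Under $\theta$, it is at most $1/2+D\Delta/2\le3/4$ before time $\ell$, and at most $D\Delta\le1/2$ afterwards. Since $\rho<1/32$, we have $v\in\mathcal A_\theta(\rho)\setminus\mathcal A_{\theta'}(0)$. No set $\hat{\mathcal A}$ can therefore satisfy the inclusions for both parameters.

Let $\hat\theta$ be the first parameter, in a fixed ordering, for which the inclusions hold, and let it be arbitrary if there is none. With probability at least $3/4$, its Hamming error is below $D/8$. Its expected Hamming error is thus at most $11D/32$ for every $\theta$.

If two parameters differ in one entry, the conditional means of each observed output differ by at most $2\Delta$. By the chain rule, the Kullback–Leibler divergence between their data laws is at most $2T\Delta^2=1/8$, also for adaptive inputs. Pinsker's inequality bounds their total variation distance by $1/4$.

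Assouad's lemma [17, Thm. 2.12] states that if neighbouring laws on a $D$-dimensional hypercube are within total variation distance $\alpha_0$, then every estimator has worst-case expected Hamming error at least $D(1-\alpha_0)/2$. Here this is $3D/8>11D/32$, a contradiction. Hence $\rho\ge D\Delta/16=n_u\ell/(64\sqrt T)$. ∎
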